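# Cyclically demicontractive mappings and the multiple split common fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic and simultaneous algorithms for the multiple split common fixed point problem are usually run with steps that make the iterates Fejér monotone. We fix the mappings $U_i$ of the first space and confine the Landweber step to the fraction $1/(1+k)$ of its usual range. We then ask which constant relaxations give convergence for all demicontractive mappings of the second space. For $0\le k\le1$, a cyclic form of the demicontractive inequality defines a critical relaxation. Below it the iterates converge weakly, under demiclosedness and, for the simultaneous algorithm with several $U_i$, their demicontractivity. Above it some orbit is unbounded, provided that the $U_i$ leave one coordinate untouched. The critical value can exceed the classical bound by an arbitrarily large factor. For one bounded linear mapping with a nonzero fixed point and any $k\ge0$, convergence always holds if and only if the mapping has weakly convergent powers and a unitary $(1+k)$-dilation. For $k=1$ the last condition says that its numerical radius is at most one.

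2020 *Mathematics Subject Classification.* 47J26, 47H09, 47A12, 47A20.

*Key words and phrases.* Demicontractive mappings, cyclic, simultaneous, split common fixed point, numerical radius.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and put $\lambda=\|A\|^2$. Given $U_1,\dots,U_p:H_1\to H_1$ and $T_1,\dots,T_r:H_2\to H_2$, the multiple split common fixed point problem of Censor and Segal [4] is to find a point of
$$\Omega=F\cap C,\qquad F=\bigcap_{i=1}^pFix(U_i),\qquad C=\bigcap_{j=1}^rA^{-1}(Fix(T_j)).\tag{1.1}$$
We write $U_\alpha=(1-\alpha)I+\alpha U$. For $p=r=1$, Moudafi [7] treated demicontractive mappings by the following method.

**Algorithm 1.** $\;x_{n+1}=U_\alpha\big(x_n+\gamma A^*(T-I)Ax_n\big)$.

Tang, Peng and Liu [12] extended it in two ways. Let $(\eta_j)$ and $(\omega_i)$ be positive weights, each with sum one, let $[n]=(n\bmod p)+1$, and put
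$$Vx=x+\gamma A^*\sum_{j=1}^r\eta_j(T_j-I)Ax.$$

**Algorithm 2 (simultaneous).** $\;u_n=Vx_n,\quad x_{n+1}=(1-\alpha)u_n+\alpha\sum_i\omega_iU_iu_n$.

**Algorithm 3 (cyclic).** $\;u_n=Vx_n,\quad x_{n+1}=(1-\alpha)u_n+\alpha U_{[n]}u_n$.

For $\beta$-demicontractive $U_i$ and $\mu$-demicontractive $T_j$, they obtain weak convergence under demiclosedness when
$$0<\alpha<1-\beta,\qquad 0<\gamma<(1-\mu)/\lambda.\tag{1.2}$$
They also allow $\alpha$ to vary, and assume the $U_i$ continuous in Algorithm 3. Wang and Cui [13] removed continuity for a related cyclic method. Cegielski [3] determined from the constants when a composition of demicontractions is again one, and iterated relaxations of the composition. Quasi-pseudocontractive mappings have been treated by changing the algorithm [15].

Condition (1.2) forces each half of a step to be quasi-nonexpansive. Yet if $\gamma$ stays away from the end of its range, the first half gains more than it needs, and the second half might be allowed to lose. We therefore fix $k\ge0$, require
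$$0<\gamma<\frac{1-\mu}{(1+k)\lambda},\tag{1.3}$$
and ask: *for which $U_i$ and which $\alpha$ do the algorithms converge, whatever $A$ and the $T_j$ are?*

For one mapping $W=U_\alpha$, the relevant condition is that
$$\sum_{n=0}^{N-1}\|Wy_n-z\|^2\le\sum_{n=0}^{N-1}\|y_n-z\|^2+k\sum_{n=0}^{N-1}\|y_{n+1}-Wy_n\|^2\tag{1.4}$$
for every fixed point $z$ and every cycle $y_0,\dots,y_{N-1},y_N=y_0$. The case $N=1$ is the usual demicontractive inequality. We prove the following, always for constant $\alpha$.

1. For $0\le k\le1$, the version of (1.4) for families defines a critical relaxation for Algorithm 3. Smaller values give weak convergence if the $I-U_i$ are demiclosed at zero. Larger values allow unbounded orbits if the $U_i$ leave one coordinate untouched (Theorem 3.1). The $U_i$ need not be demicontractive.

2. For demicontractive $U_i$ the same holds for Algorithm 2. With equal weights, its critical relaxation is at least that of Algorithm 3 (Theorem 3.2), and the ratio can be arbitrarily large.

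3. For a bounded linear $W$ with a nonzero fixed point and any $k\ge0$, convergence always holds exactly when $W$ has weakly convergent powers and belongs to the Sz.-Nagy–Foiaş class $\mathcal C_{1+k}$ (Theorem 3.3).

The passage from a pointwise to a cyclic inequality is modelled on Rockafellar's cyclic monotonicity [9]. In systems theory, (1.4) would be called a cyclo-dissipativity condition [10, 14]. The linear criterion has the form of a circle criterion; see [6] for such methods in optimization, and [5] for converse theorems in which the opposing system may have memory. Our $T_j$ have no memory, and the untouched coordinate takes its place.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $\omega_w(x_n)$ is the set of weak sequential cluster points. We assume $F\ne\emptyset$ throughout.

**Definition 2.1.** A mapping $T$ with a fixed point is *$\mu$-demicontractive*, $\mu<1$, if $\|Tx-q\|^2\le\|x-q\|^2+\mu\|x-Tx\|^2$ for all $x$ and all $q\in Fix(T)$. Equivalently,
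$$2\langle x-Tx,x-q\rangle\ge(1-\mu)\|x-Tx\|^2.\tag{2.1}$$
The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Definition 2.2.** The data $H_2,A,T_j,\eta_j,\mu,\gamma$ are *$k$-admissible* if every $T_j$ is $\mu$-demicontractive, every $I-T_j$ is demiclosed at zero, $\Omega\ne\emptyset$, and (1.3) holds.

**Definition 2.3.** Let $k\ge0$ and let $\mathbf W=(W_1,\dots,W_p)$ have a common fixed point $z$. A *cycle* is a sequence $y_0,\dots,y_N$ with $y_N=y_0$, where $N$ is a positive multiple of $p$. Put
$$d_k(y,w,y')=\|y-z\|^2-\|w-z\|^2+k\|y'-w\|^2,\qquad D_k=\sum_{n=0}^{N-1}d_k(y_n,W_{[n]}y_n,y_{n+1}).$$
The family is *cyclically $k$-demicontractive* if $D_k\ge0$ for every common fixed point and every cycle.

For $\mathbf U=(U_1,\dots,U_p)$, let $\mathbf U_a$ be the family of the mappings $(1-a)I+aU_i$. The *critical relaxation* $\alpha_k^*(\mathbf U)$ is the supremum of all $a>0$ for which $\mathbf U_a$ is cyclically $k$-demicontractive, and is $0$ if there is none.

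Clearly $\alpha^*_k$ is nondecreasing in $k$. Expanding the squares gives
$$d_k(y,U_ay,y)=a\big(2\langle y-Uy,y-z\rangle-(1-k)a\|y-Uy\|^2\big).\tag{2.2}$$
Since $d_0$ does not depend on its last argument, it follows that $\alpha_k^*\ge\alpha_0^*\ge1-\beta$ for $\beta$-demicontractive $U_i$. If $p=1$, $k<1$ and $\beta$ is the least possible constant, cycles of length one give an upper bound too:
$$1-\beta\le\alpha_k^*(U)\le\frac{1-\beta}{1-k}.\tag{2.3}$$

**Definition 2.4.** A unit vector $e$ is a *free direction* of $\mathbf U$ if $U_i(x+te)=U_ix+te$ and $\langle U_ix,e\rangle=\langle x,e\rangle$ for all $i$, $x$ and $t\in\mathbb R$.

This holds when the $U_i$ neither read nor change one of the unknowns. Any family acquires a free direction when $U_i$ is replaced by $(x,t)\mapsto(U_ix,t)$ on $H_1\times\mathbb R$. This only adds $k\sum(t_{n+1}-t_n)^2$ to $D_k$, so $\alpha^*_k$ is unchanged.

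The first lemma is the standard estimate behind [7, 12].

**Lemma 2.1.** *For $k$-admissible data put $R(x)=\sum_j\eta_j\|(I-T_j)Ax\|^2$ and $c=\gamma(1-\mu-(1+k)\gamma\lambda)>0$. If $v=x-Vx$ and $z\in C$, then $\|v\|^2\le\gamma^2\lambda R(x)$ and*
$$\|x-z\|^2-\|Vx-z\|^2-k\|v\|^2=2\langle v,x-z\rangle-(1+k)\|v\|^2\ge cR(x).\tag{2.4}$$
*If $x_n\rightharpoonup x$ and $R(x_n)\to0$, then $x\in C$.*

*Proof.* The bound on $\|v\|^2$ follows from convexity of the squared norm. By (2.1), $2\langle v,x-z\rangle\ge\gamma(1-\mu)R(x)$, which gives (2.4). The last assertion follows from demiclosedness, since $Ax_n\rightharpoonup Ax$. □

**Lemma 2.2.** *Let $0\le k\le1$. Then $d_k(y,w,y')$ is concave in $w$. If $\mathbf U_a$ is cyclically $k$-demicontractive and $0<\alpha<a$, then $\mathbf W=\mathbf U_\alpha$ satisfies, for every $z\in F$ and every cycle,*
$$D_k\ge\Big(1-\frac\alpha a\Big)\sum_{n=0}^{N-1}\Big(k\|y_{n+1}-y_n\|^2+(1-k)\|W_{[n]}y_n-y_n\|^2\Big).\tag{2.5}$$

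*Proof.* As a function of $w$, $d_k$ is affine plus $(k-1)\|w\|^2$. Hence it is concave, and for $w=(1-\tau)y+\tau w'$ with $0<\tau<1$,
$$d_k(y,w,y')=\tau d_k(y,w',y')+(1-\tau)k\|y'-y\|^2+(1-k)\frac{1-\tau}{\tau}\|w-y\|^2 .$$
Take $\tau=\alpha/a$ and sum over the cycle. □

**Lemma 2.3.** *Let $\rho>0$, $\mu<1$ and $z\in H_1$. Let $(\xi_n)$ be distinct points, either finitely many or with $\|\xi_n\|\to\infty$, and suppose that $2\langle v_n,\xi_n-z\rangle>\rho\|v_n\|^2$ for all $n$. Then there is a continuous $\mu$-demicontractive $T:H_1\to H_1$ such that $Fix(T)=\{z\}$, $I-T$ is demiclosed at zero, and*
$$\xi_n+\gamma(T-I)\xi_n=\xi_n-v_n\quad\text{for all }n,\qquad\text{where }\gamma=(1-\mu)/\rho .$$

*Proof.* Put $q_x(v)=2\langle v,x-z\rangle-\rho\|v\|^2$. Choose disjoint closed balls $B_n$, centred at $\xi_n$ and of radius at most one, and numbers $\varepsilon_n>0$ such that $q_x(v_n)\ge\varepsilon_n$ for $x\in B_n$. Note that $z\notin B_n$. Choose continuous $\psi_n:H_1\to[0,1]$ supported in $B_n$ with $\psi_n(\xi_n)=1$, and put
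$$Sx=\Big(1-\sum_n\psi_n(x)\Big)\frac{x-z}{\rho}+\sum_n\psi_n(x)v_n,\qquad T=I-\frac1\gamma S.$$
A bounded set meets only finitely many balls, so $S$ is continuous. Also $Sz=0$ and $S\xi_n=v_n$.

Outside the balls, $q_x(Sx)=\|x-z\|^2/\rho$. In $B_n$, concavity of $q_x$ gives $q_x(Sx)\ge\min\{\varepsilon_n,\|x-z\|^2/\rho\}$. Thus every bounded sequence on which $S$ tends to zero converges to $z$. This proves $Fix(T)=\{z\}$ and demiclosedness. Finally, $q_x(Sx)\ge0$ is (2.1). □

**Lemma 2.4** (Opial [8]). *If $E\neq\emptyset$, $\lim\|x_n-z\|$ exists for every $z\in E$, and $\omega_w(x_n)\subset E$, then $(x_n)$ converges weakly to a point of $E$.*

**Definition 2.5.** A bounded operator $W$ on a complex Hilbert space $H$ belongs to $\mathcal C_\rho$ if there is a unitary $\mathcal U$ on a space $K\supset H$ with $W^nh=\rho P_H\mathcal U^nh$ for all $h\in H$ and $n\ge1$. An operator on a real space belongs to $\mathcal C_\rho$ if its complexification does.

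**Lemma 2.5** ([11, Theorem I.11.1]). *$W\in\mathcal C_\rho$ if and only if, for all complex vectors $h$ and all $|\zeta|\le1$,*
$$(2-\rho)\|\zeta Wh\|^2+2(\rho-1)\operatorname{Re}\langle\zeta Wh,h\rangle\le\rho\|h\|^2.\tag{2.6}$$

In particular, $\mathcal C_1$ consists of the contractions, and $\mathcal C_2$ of the operators whose numerical radius $\sup_{\|h\|=1}|\langle Wh,h\rangle|$ is at most one [2].

## 3. Main results

We begin with the estimate that replaces Fejér monotonicity.

**Lemma 3.1.** *Let $0\le k\le1$ and $0<\alpha<\alpha^*_k(\mathbf U)$. For $k$-admissible data, Algorithm 3 satisfies*
$$\sum_n\big(R(x_n)+\|x_n-u_n\|^2+\|x_{n+1}-u_n\|^2\big)<\infty,\tag{3.1}$$
*and $\lim\|x_n-z\|$ exists for every $z\in\Omega$.*

*Proof.* Put $\mathbf W=\mathbf U_\alpha$, so that $x_{n+1}=W_{[n]}u_n$. Choose $a>\alpha$ with $\mathbf U_a$ cyclically $k$-demicontractive, and fix $z\in\Omega$.

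Let $N$ be a multiple of $p$. Consider the cycle that passes through $u_0,\dots,u_{N-1}$, then through $p$ copies of $z$, and returns to $u_0$. For this cycle,
$$\begin{aligned}D_k={}&(1+k)\|u_0-z\|^2-(1-k)\|x_N-z\|^2\\&-\sum_{n=1}^{N-1}\big(\|x_n-z\|^2-\|u_n-z\|^2-k\|x_n-u_n\|^2\big).\end{aligned}$$
By (2.4) and (2.5),
$$c\sum_{n=1}^{N-1}R(x_n)+\Big(1-\frac\alpha a\Big)\sum_{n=0}^{N-2}\big(k\|u_{n+1}-u_n\|^2+(1-k)\|x_{n+1}-u_n\|^2\big)\le(1+k)\|u_0-z\|^2.$$
Let $N\to\infty$. The numbers $R(x_n)$ are summable, and by Lemma 2.1 so are the numbers $\|x_n-u_n\|^2$. This gives (3.1) when $k<1$. When $k=1$, use $x_{n+1}-u_n=(x_{n+1}-u_{n+1})+(u_{n+1}-u_n)$.

Next apply $D_k\ge0$ to the cycle $u_{mp},\dots,u_{mp+p-1},u_{mp}$. Since $\|u_n-z\|\le\|x_n-z\|$, we obtain
$$\|x_{mp+p}-z\|^2-\|x_{mp}-z\|^2\le\sum_{n=mp}^{mp+p-1}\big(\|x_{n+1}-z\|^2-\|u_n-z\|^2\big)\le k\varepsilon_m,$$
where
$$\varepsilon_m=\|u_{mp}-x_{mp+p}\|^2+\sum_{n=mp+1}^{mp+p-1}\|u_n-x_n\|^2 .$$
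By (3.1), $\sum\varepsilon_m<\infty$, so $\|x_{mp}-z\|$ converges. As $x_{n+1}-x_n\to0$, so does $\|x_n-z\|$. □

For the converse we repeat a cycle that violates the inequality and store its gain in the free coordinate.

**Lemma 3.2.** *Let $k\ge0$ and $\mu<1$. Suppose that $\mathbf W$ has a common fixed point and a free direction, and is not cyclically $k$-demicontractive. Then there are $k$-admissible data, with $A=I$, $r=1$ and $T_1$ continuous, and a point $x_0$, such that the sequence $x_{n+1}=W_{[n]}Vx_n$ satisfies $\|x_n\|\to\infty$.*

*Proof.* Take $z$ and a cycle of length $N$ with $D_k<0$, and let $e$ be the free direction. The orthogonal projection onto $e^\perp$ commutes with every $W_i$. Applying it to $z$ and the cycle lowers $D_k$ by $k\sum\langle y_{n+1}-y_n,e\rangle^2$. We may therefore assume that these points lie in $e^\perp$.

Choose $k'>k$ with $D_{k'}<0$. Extend $(y_n)$ periodically to $n\in\mathbb Z$ and put
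$$w_n=W_{[n-1]}y_{n-1}\in e^\perp,\qquad g_n=\|w_n-z\|^2-\|y_n-z\|^2-k'\|w_n-y_n\|^2.$$
The sequence $(g_n)$ has period $N$, and its sum over a period is $-D_{k'}>0$. Choose $\varepsilon\in(0,-D_{k'}/N)$ different from all the countably many averages $(g_m+\dots+g_{n-1})/(n-m)$, $m<n$. The sums $s_n=\sum_{j=0}^{n-1}(g_j-\varepsilon)$ are then distinct, tend to $+\infty$ and have bounded increments. So, for large $L$, the numbers $t_n=\sqrt{L+s_n}$ are positive, distinct, and satisfy $k'(t_{n+1}-t_n)^2<\varepsilon$ for all $n\ge0$.

Put $\xi_n=w_n+t_ne$, $\xi_n'=y_n+t_{n+1}e$ and $v_n=\xi_n-\xi'_n$. Then
$$\begin{aligned}2\langle v_n,\xi_n-z\rangle-(1+k')\|v_n\|^2&=\|\xi_n-z\|^2-\|\xi'_n-z\|^2-k'\|v_n\|^2\\&=g_n+t_n^2-t_{n+1}^2-k'(t_{n+1}-t_n)^2\\&=\varepsilon-k'(t_{n+1}-t_n)^2>0.\end{aligned}$$
Lemma 2.3 with $\rho=1+k'$ provides $T_1$ and $\gamma=(1-\mu)/(1+k')$ such that $V\xi_n=\xi_n'$. These data are $k$-admissible, with $\Omega=\{z\}$. Since $W_{[n]}\xi_n'=w_{n+1}+t_{n+1}e=\xi_{n+1}$, the orbit of $x_0=\xi_0$ is $(\xi_n)$. □

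We can now answer the question for the cyclic algorithm.

**Theorem 3.1.** *Let $0\le k\le1$ and $F\neq\emptyset$.*

(i) *If every $I-U_i$ is demiclosed at zero and $0<\alpha<\alpha^*_k(\mathbf U)$, then Algorithm 3 converges weakly to a point of $\Omega$ for all $k$-admissible data and every $x_0$.*

(ii) *If $\mathbf U$ has a free direction and $\alpha>\alpha^*_k(\mathbf U)$, then $\|x_n\|\to\infty$ for some $k$-admissible data and some $x_0$.*

*Proof.* (i) Let $x_{n_l}\rightharpoonup x^*$. By (3.1) and Lemma 2.1, $x^*\in C$. Given $i$, choose $m_l\in[n_l,n_l+p)$ with $[m_l]=i$. By (3.1), $u_{m_l}\rightharpoonup x^*$ and
$$U_iu_{m_l}-u_{m_l}=\alpha^{-1}(x_{m_l+1}-u_{m_l})\to0.$$
Hence $U_ix^*=x^*$. Thus $\omega_w(x_n)\subset\Omega$, and Lemmas 3.1 and 2.4 give the conclusion.

(ii) Apply Lemma 3.2 to $\mathbf U_\alpha$. □

For $k=0$, taking all but one of the $y_n$ equal to $z$ shows that $D_0\ge0$ means quasi-nonexpansiveness of each mapping at the common fixed points. So, given a free direction, the demicontractive inequality at those points is *necessary* if $\gamma$ may fill its whole range in (1.2). Examples 3.1 and 3.2 show that the situation changes for $k>0$.

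**Theorem 3.2.** *Let $0\le k\le1$ and $F\ne\emptyset$. Let the $U_i$ be demicontractive, with every $I-U_i$ demiclosed at zero, and put $\bar U=\sum_i\omega_iU_i$.*

(i) *If $0<\alpha<\alpha_k^*(\bar U)$, then Algorithm 2 converges weakly to a point of $\Omega$ for all $k$-admissible data and every $x_0$.*

(ii) *If $\mathbf U$ has a free direction and $\alpha>\alpha_k^*(\bar U)$, then $\|x_n\|\to\infty$ for some $k$-admissible data and some $x_0$.*

(iii) *We have $\alpha_k^*(\bar U)\ge\min_i\alpha^*_k(U_i)$. If all $\omega_i=1/p$, then also $\alpha_k^*(\bar U)\ge\alpha^*_k(\mathbf U)$.*

*Proof.* Let $\beta<1$ be a common demicontractive constant. For $z\in F$, (2.1) gives
$$(1-\beta)\sum_i\omega_i\|y-U_iy\|^2\le2\|y-\bar Uy\|\,\|y-z\|.$$
Hence $Fix(\bar U)=F$ and $I-\bar U$ is demiclosed at zero. Algorithm 2 is Algorithm 3 for the single mapping $\bar U$, so (i) and (ii) follow from Theorem 3.1.

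If $0<a<\min_i\alpha_k^*(U_i)$, each $(U_i)_a$ is cyclically $k$-demicontractive by (2.5). By concavity of $d_k$, so is $\bar U_a$. This is the first inequality in (iii).

For the second, let $\mathbf W=\mathbf U_a$ be cyclically $k$-demicontractive. Take any cycle for $\bar U_a$ and repeat it $p$ times. Applying Definition 2.3 to its shifts gives
$$\sum_nd_k(y_n,W_{[n+s]}y_n,y_{n+1})\ge0,\qquad s=0,\dots,p-1 .$$
Average over $s$. Since $p^{-1}\sum_sW_{[n+s]}=\bar U_a$, concavity gives $\sum_nd_k(y_n,\bar U_ay_n,y_{n+1})\ge0$. □

We turn to linear mappings, for which the cyclic inequality is a classical condition.

**Lemma 3.3.** *A bounded linear $W$ on $H_1$ is cyclically $k$-demicontractive if and only if, for all $h$ in the complexification of $H_1$,*
$$(1-k)\|Wh\|^2+2k|\langle Wh,h\rangle|\le(1+k)\|h\|^2.\tag{3.2}$$
*If $0\le k\le1$, or if $k>1$ and $W$ has spectral radius at most one, this is equivalent to $W\in\mathcal C_{1+k}$.*

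*Proof.* By linearity we may take $z=0$. The inequality $D_k\ge0$ holds for all real cycles exactly when it holds for all complex ones. Expand a complex cycle as $y_n=\sum_{\zeta^N=1}\zeta^nh_\zeta$. Parseval's identity gives
$$D_k=N\sum_{\zeta^N=1}\big(\|h_\zeta\|^2-\|Wh_\zeta\|^2+k\|\zeta h_\zeta-Wh_\zeta\|^2\big).$$
The $h_\zeta$ are arbitrary and the roots of unity are dense in the circle, so the first assertion follows.

Put $\rho=1+k$. Then (3.2) is (2.6) for $|\zeta|=1$. For $k\le1$ it plainly implies (2.6) for $|\zeta|\le1$. For $k>1$, multiply (2.6) by $\rho$ to write it as
$$\|\zeta Wh\|\le\|(\rho I-k\zeta W)h\|.$$
If the spectral radius is at most one, the function $\zeta W(\rho I-k\zeta W)^{-1}$ is holomorphic near the closed unit disc. Its norm is at most one on the circle, hence also in the disc. □

The next theorem covers every $k\ge0$ and needs no relaxation. Its proof recovers Fejér monotonicity in the dilation space.

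**Theorem 3.3.** *Let $W$ be a bounded linear operator on $H_1$, let $F=Fix(W)$, and let $k\ge0$. Consider the following statements.*

(a) *For all $k$-admissible data and every $x_0$, the sequence $x_{n+1}=WVx_n$ converges weakly to a point of $\Omega$.*

(b) *$W\in\mathcal C_{1+k}$, and $(W^nx)$ converges weakly for every $x$.*

*Then* (b) *implies* (a). *If $Fix(W)\ne\{0\}$, then* (a) *implies* (b).

*Proof.* Assume (a), and let $e$ be a unit fixed vector. Taking $T_j=I$ shows that the powers of $W$ converge weakly. They are therefore bounded, and the spectral radius is at most one.

We claim that $d_k(y,Wy,y)\ge0$ for all $y$ and all $z\in F$. Otherwise $d_{k'}(y,Wy,y)<0$ for some $k'>k$. Apply Lemma 2.3 with $\rho=1+k'$, the single point $\xi=Wy$ and $v=Wy-y$. It gives $k$-admissible data with $\Omega=\{z\}$ and $V\xi=y$. The orbit of $\xi\neq z$ is then constant, contrary to (a).

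Use the claim with $z=te$ and let $t\to\pm\infty$. By (2.2), $\langle y-Wy,e\rangle=0$ for all $y$, so $e$ is a free direction. Lemmas 3.2 and 3.3 now give $W\in\mathcal C_{1+k}$.

Conversely, assume (b) and put $\rho=1+k$. After a translation by a point of $\Omega$, we may assume $0\in\Omega$. Regard the dilation space $K$ as a real Hilbert space, and let $P$ be the orthogonal projection onto $H_1$. Then $W^nh=\rho P\mathcal U^nh$ for $h\in H_1$ and $n\ge1$. We may replace $K$ by the closed real span of the vectors $\mathcal U^mh$, $m\in\mathbb Z$, $h\in H_1$.

For $h,h'\in H_1$, fixed $l,m$ and large $n$,
$$\langle\mathcal U^n\mathcal U^lh,\mathcal U^mh'\rangle=\rho^{-1}\langle W^{n+l-m}h,h'\rangle .$$
Thus $\mathcal U^n$ converges in the weak operator topology. By the mean ergodic theorem, its limit is the orthogonal projection $\Pi$ onto $Fix(\mathcal U)$. Taking adjoints, $\mathcal U^{-n}$ has the same limit.

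Put $u_n=Vx_n$ and $v_n=x_n-u_n$, and define
$$X_1=\mathcal Uu_0,\qquad X_{n+1}=\mathcal U(X_n-v_n).$$
Since $x_n=W^nu_0-\sum_{j=1}^{n-1}W^{n-j}v_j$, and $X_n$ is given by the same formula with $\mathcal U$ in place of $W$, we have $x_n=\rho PX_n$ for $n\ge1$.

The set $\widetilde C=\{Y\in K:\rho PY\in C\}$ contains $0$ and is weakly sequentially closed by Lemma 2.1. For $Y\in\widetilde C$, (2.4) gives
$$\begin{aligned}\|X_{n+1}-\mathcal UY\|^2&=\|X_n-Y\|^2-\rho^{-1}\big(2\langle v_n,x_n-\rho PY\rangle-\rho\|v_n\|^2\big)\\&\le\|X_n-Y\|^2-\rho^{-1}cR(x_n).\end{aligned}\tag{3.3}$$
Taking $Y=0$, we see that $\|X_n\|$ decreases to a limit $\ell$, that $R(x_n)\to0$, and that $v_n\to0$. Consequently $\omega_w(X_n)$ is contained in $\widetilde C$ and is mapped into itself by $\mathcal U$.

Let $Y\in\omega_w(X_n)$; we show that $\mathcal UY=Y$. All $\mathcal U^jY$ with $j\ge0$ lie in $\widetilde C$, and hence so does $\Pi Y$. For $n\ge m$, (3.3) gives $\|X_n-\mathcal U^{n-m}Y\|\le\|X_m-Y\|$, that is,
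$$\|X_n\|^2-2\langle\mathcal U^{-n}X_n,\mathcal U^{-m}Y\rangle\le\|X_m\|^2-2\langle X_m,Y\rangle.$$
First let $n\to\infty$ along a subsequence on which $\mathcal U^{-n}X_n\rightharpoonup Z$. Then let $m\to\infty$ along a subsequence on which $X_m\rightharpoonup Y$. The terms $\ell^2$ cancel, leaving
$$\langle Z,\Pi Y\rangle\ge\|Y\|^2.\tag{3.4}$$
On the other hand, (3.3) shows that $\|X_n-\Pi Y\|$ converges. Hence $\langle X_n,\Pi Y\rangle$ converges, necessarily to $\langle Y,\Pi Y\rangle=\|\Pi Y\|^2$. Since $\langle X_n,\Pi Y\rangle=\langle\mathcal U^{-n}X_n,\Pi Y\rangle$, we get $\langle Z,\Pi Y\rangle=\|\Pi Y\|^2$. By (3.4), $Y=\Pi Y$.

Lemma 2.4 with $E=\widetilde C\cap Fix(\mathcal U)$ now shows that $(X_n)$ converges weakly. Thus $x_n\rightharpoonup x^*\in C$. Passing to the limit in $x_{n+1}=W(x_n-v_n)$ gives $Wx^*=x^*$. □

For $k=1$, the cyclic inequality for one mapping reads
$$\sum_n\langle Wy_n-z,y_{n+1}-z\rangle\le\sum_n\|y_n-z\|^2.\tag{3.5}$$
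It has a pointwise certificate, which is a nonlinear counterpart of Ando's description of the operators with numerical radius at most one [1]. The proof uses Rockafellar's construction [9].

**Proposition 3.1.** *A mapping $W$ with a fixed point is cyclically $1$-demicontractive if and only if, for each $z\in Fix(W)$, there is a convex $\varphi:H_1\to\mathbb R$ whose Fenchel conjugate $\varphi^*$ satisfies*
$$\varphi(y-z)+\varphi^*(Wy-z)\le\|y-z\|^2\quad\text{for all }y.$$

*Proof.* Translate so that $z=0$. Given $\varphi$, summing $\langle Wy_n,y_{n+1}\rangle\le\varphi^*(Wy_n)+\varphi(y_{n+1})$ gives (3.5).

Conversely, assume (3.5), and let $\varphi(y)$ be the supremum of $\sum_{n=0}^{N-1}(\langle Wy_n,y_{n+1}\rangle-\|y_n\|^2)$ over all $N\ge1$ and all chains with $y_0=0$, $y_N=y$. This is a supremum of affine functions of $y$. Closing the chain at $0$ shows that $\varphi(y)\le\|y\|^2$. Appending a point $y'$ gives
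$$\varphi(y')\ge\varphi(y)+\langle Wy,y'\rangle-\|y\|^2 .$$
Since $y'$ is arbitrary, this is the required inequality. □

The choice $\varphi=\frac12\|\cdot\|^2$ gives exactly the quasi-nonexpansive mappings.

**Example 3.1.** On $\mathbb R^3$, for $1<s<2$, let
$$U_1h=(sh_2,0,h_3),\qquad U_2h=U_1^*h=(0,sh_1,h_3).$$
With $g=h-U_1h$ we have $2\langle g,h\rangle=2\|g\|^2+2sg_1g_2$. So the least demicontractive constant of $U_1$, and likewise of $U_2$, is $\beta=s-1$. Condition (1.2) requires $\alpha<2-s$.

For $0<a\le1$, the matrix of $(U_i)_a$ has nonnegative entries. For $k\le1$ it therefore suffices to test (3.2) on nonnegative vectors, where it is the inequality for cycles of length one. By (2.2) and (2.3),
$$\alpha^*_k(U_i)=\frac{2-s}{1-k}\qquad(0\le k\le s-1).$$
Thus the upper bound in (2.3) is attained. By Theorem 3.2, Algorithm 2 converges for all weights, all $\alpha\in(0,1)$ and all $\gamma<(1-\mu)/(s\lambda)$. Giving up less than half of the range of $\gamma$ multiplies the range of $\alpha$ by $1/(2-s)$, which is unbounded as $s\to2$.

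Algorithm 3 gains nothing. If $\alpha>2-s$, then $W=(U_1)_\alpha$ has norm greater than one. With $T_j=I$ we get $x_{2m}=(W^*W)^mx_0$, which is unbounded for suitable $x_0$. Hence $\alpha_k^*(U_1,U_2)=2-s$ for every $k\in[0,1]$.

**Example 3.2.** Let $f:\mathbb R\to\mathbb R$ be continuous, with $|f(t)|\le|t|$ and $f(1)=1$, and put $Uh=(2f(h_2),0,h_3)$. Its fixed points form the third axis. The inequality $2bb'\le b^2+b'^2$ gives (3.5), so $\alpha_1^*(U)\ge1$. Algorithm 1 therefore converges for all $1$-admissible data and all $\alpha\in(0,1)$.

At $h=(1,1,0)$, however, $h-Uh=(-1,1,0)$ is orthogonal to $h$. So $U$ is not demicontractive with any constant below one, and no $U_\alpha$ with $\alpha>0$ is quasi-nonexpansive.

**Remark 3.1.** The free direction cannot be dropped from Theorem 3.1(ii). On $\mathbb R$, let $Uy=-3\max\{y,0\}$. The cycle $1,-1,1$ violates (3.5), so $\alpha_1^*(U)<1$. For $1$-admissible data, (2.4) places $Vx$ between $0$ and $x$. With $\alpha=1$, every orbit therefore has $x_1\le0$ and $x_2=0$.

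**Remark 3.2.** The restriction $k\le1$ in Theorem 3.1 is also essential. For $k>1$, take $U_1$ from Example 3.1 with $s=1+k$. It satisfies (2.6) with $\rho=s$, and its powers are constant from the second on. By Theorem 3.3, the algorithm with $\alpha=1$ always converges. But at $h=(1,1,0)$ we have $\langle h-U_1h,h\rangle=2-s<0$. By (2.2) and Lemma 3.2, every sufficiently small $\alpha>0$ admits an unbounded orbit. Thus for $k>1$, decreasing the relaxation can destroy convergence.

For nonlinear mappings, we have not decided the borderline value $\alpha=\alpha_k^*$, and for $k>1$ we have proved only the necessary condition in Lemma 3.2.
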